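\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SCU}{\mathit{SCU}}
\newcommand{\Poi}{\mathrm{Poi}}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}\hspace{0.3em}}

\title{How Long Does a Lock-Free Retry Loop Take?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many lock-free operations run a preamble of $q$ steps and then repeat a scan of $s$ registers,
followed by a compare-and-swap (CAS), until the CAS succeeds. Alistarh, Censor-Hillel and Shavit
stated that $n$ uniformly scheduled processes complete such an operation every $O(q+s\sqrt n)$ steps.
For non-uniform schedulers, tight bounds were later obtained in the case $q=0$, $s=1$.

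We show that the latency depends on a third parameter, the number $k$ of steps from the read of the
contended register to the CAS. If this register is read first ($k=s$), the system latency under the
uniform scheduler is $\Theta(q+s\,n^{s/(s+1)})$, so the earlier bound fails for $s\ge2$.
If it is read last ($k=1$), the bound improves to $\Theta(q+s+\sqrt{sn})$, provided that $s+1$ divides
$q$ or is at most $n^{1/5}$. Both results come from one formula, which applies when steps are drawn
independently from any distribution $p$. It is accurate up to an absolute constant whenever
$k\ge(s+1)/5$ or $s+1$ divides $q$.

For fixed $q$ and $s$ and any $p$, we prove that process $i$ has latency
$\Theta(\|p\|_{k+1}^k/p_i^{k+1})$, and that the cost of each of its operations has an exponential tail.
We find the exact leading constant when $\max_i p_i=o(\|p\|_{k+1})$. Finally, we bound the system
latency under adaptive schedulers that give every process a fixed minimum probability in each step.
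\end{abstract}

\section{Introduction}

A lock-free algorithm promises that some operation finishes, but it makes no promise to any particular
process. Such algorithms nevertheless tend to serve all processes well. To explain this, Alistarh,
Censor-Hillel and Shavit~\cite{ACS} proposed replacing the adversarial scheduler by a random one and
studying the resulting Markov chain.

They considered the class $\SCU(q,s)$. An operation in this class begins with a \emph{preamble} of $q$
steps. It then \emph{scans} $s$ registers, one of which is a decision register $R$, and tries to commit
by a compare-and-swap (CAS) on $R$. After a failure it scans again. The \emph{system latency} is the
average number of steps between completed operations, and the \emph{individual latency} is the average
number of system steps between completions by a given process. The main theorem of~\cite{ACS} bounds these
by $O(q+s\sqrt n)$ and $O(n(q+s\sqrt n))$ when each step goes to a uniformly random one of $n$ processes.
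Alistarh, Sauerwald and Vojnovi\'c~\cite{ASV} then treated an arbitrary scheduling distribution $p$ for
the shortest loop, $\SCU(0,1)$. They proved that its system latency is $\Theta(1/\|p\|_2)$, and that
process $i$ has latency $\Theta(\|p\|_2/p_i^2)$.

Both analyses concern a loop with a single read, from which~\cite{ACS} extrapolates to longer ones.
This leaves a basic question: what is the actual latency of an algorithm with a longer scan and a
preamble, and how does it depend on the scheduler?

\paragraph{Contribution.}
The answer involves a parameter that $q$ and $s$ do not determine. Let $k\in\{1,\dots,s\}$ be the number
of steps that follow the read of $R$, up to and including the CAS. The pseudocode of~\cite{ACS} reads $R$
first, so $k=s$, although that paper allows any order. We consider crash-free executions and prove four results.

The first is a formula for the system latency under any distribution $p$ (Theorem~\ref{thm:system}).
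It is always a lower bound, up to a factor of $4$. It is also an upper bound, up to an absolute constant,
if $k\ge(s+1)/5$ or if $s+1$ divides $q$. For the uniform scheduler, $s+1\le n^{1/5}$ is a third
sufficient condition, and under any of the three the system latency is
\[
\Theta\bigl(q+s+s^{1/(k+1)}(kn)^{k/(k+1)}\bigr).
\]
For $k=1$ this replaces the term $s\sqrt n$ of~\cite{ACS} by $s+\sqrt{sn}$. For $k=s$ it gives
$\Theta(q+s\,n^{s/(s+1)})$ for all $n$, $q$ and $s$. In particular, the bound $O(q+s\sqrt n)$ is false
when $k\ge2$; Section~\ref{sec:class} gives a short direct proof of this.

The second result concerns individual processes (Theorem~\ref{thm:indiv}). For every $p$ and every scan
order, process $i$ has latency $\Theta(\|p\|_{k+1}^k/p_i^{k+1})$, with constants that depend only on $q$
and $s$. The theorem of~\cite{ASV} is the case $q=0$, $s=1$. Our upper bound holds for each operation,
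whatever happened before it, and comes with an exponential tail. Under the uniform scheduler with $k=1$,
for example, each operation finishes within $O(q+s\sqrt n\log(2/\delta))$ of its own steps with
probability $1-\delta$.

The third result gives the leading constant of both latencies, for fixed $q$ and $s$, whenever
$\max_i p_i=o(\|p\|_{k+1})$ (Theorem~\ref{thm:const}). For the loop of~\cite{ASV}, the system latency is
then $(1+o(1))\sqrt\pi/\|p\|_2$, which is $(1+o(1))\sqrt{\pi n}$ in the uniform case.

The fourth result allows the scheduler to adapt to the execution. If each process has probability at
least $\theta$ in each step, the system latency is at most $q+7(s+1)(k/\theta)^{k/(k+1)}$
(Theorem~\ref{thm:adaptive}). Thus, for $k=1$, the bound $O(q+s\sqrt n)$ holds for every such scheduler
with $\theta=\Omega(1/n)$.

The main difficulty comes from the preamble. Only winners execute it, so it correlates the program
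counters, and these could conceivably bunch together and leave long periods without progress.
Our key lemma bounds this correlation in terms of the success rates themselves. If throughput were too
low, the counters would be almost pairwise independent, and this would force throughput to be high.

\paragraph{Related work.}
The model is due to~\cite{ACS}, and the closest results are those of~\cite{ACS,ASV}. References to
numbered statements of~\cite{ACS} are to its arXiv version. Both papers view the interval between two
successes as a balls-into-bins game, and so do we. A single such game, started from empty bins, is the
classical birthday problem for multiple repeats. Its Weibull limit is due to Klamkin and Newman~\cite{KN}.
Unequal probabilities were studied by Holst~\cite{Holst}, Camarri~\cite{Camarri}, and Camarri and
Pitman~\cite{CP}, and bounds in terms of norms of $p$ appear in~\cite{SW}. The Poisson embedding, and the
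role of the $(k+1)$-norm within one game, come from this literature. Our task is to control the state in
which each game starts.

Atalar, Renaud-Goud and Tsigas~\cite{ART} estimate the throughput of retry loops in a model of hardware
timing, using Little's law in a way similar to our Lemma~\ref{lem:flow}. Bender et al.~\cite{Bender}
construct new read/write and CAS registers with logarithmic latency in a parallel stochastic model with
write contention. We analyze the unmodified loop in the interleaving model.

\paragraph{Roadmap.}
Sections~\ref{sec:model} and~\ref{sec:background} give the model and the probabilistic tools, and
Section~\ref{sec:class} describes the algorithms. Section~\ref{sec:analysis} proves the first three
results, and Section~\ref{sec:adaptive} proves the fourth. Section~\ref{sec:discussion} lists the cases
that remain open.

\section{System Model}\label{sec:model}

\paragraph{Processes.}
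Processes $1,\dots,n$ access shared registers through atomic read, write and CAS steps. One process moves
at a time. No process crashes, and each invokes a new operation as soon as the previous one returns.

\paragraph{Stochastic Schedulers.}
The \emph{$p$-scheduler}, for a distribution $p=(p_1,\dots,p_n)$ with positive entries, gives each step
independently to process $i$ with probability $p_i$. The \emph{uniform} scheduler has $p_i=1/n$.
More generally, a scheduler has \emph{threshold} $\theta>0$ if, given any history, each process takes the
next step with probability at least $\theta$. We write $\|p\|_m=(\sum_ip_i^m)^{1/m}$.

\paragraph{Complexity Measures.}
Under a $p$-scheduler, let $\lambda_i$ be the long-run number of operations completed by $i$ per system
step, and let $\lambda=\sum_i\lambda_i$. The individual latency is $W_i=1/\lambda_i$ and the system latency
is $W=1/\lambda$. These are the stationary mean gaps between completions analyzed in~\cite{ACS}.
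For a general scheduler, the system latency is $\limsup_{M\to\infty}\E[t_M]/M$, where $t_M$ is the step at
which the $M$th operation completes.

\section{Background on Markov Chains}\label{sec:background}

We use standard facts about a finite irreducible continuous-time chain $(Y_t)$; see, e.g.,~\cite{BB}.
Let $\Pr$ and $\E$ refer to the stationary chain. For every function $f$ of the state, the expected rate of
change of $f(Y_t)$ is zero. If a set of transitions occurs at long-run rate $\mu>0$, then the expected
number of these transitions in $(0,t]$ is $\mu t$.

Let $\Pr^0$ and $\E^0$ refer to the chain started just after such a transition, with the initial state drawn
from the long-run distribution of the states entered by these transitions. Let $D$ be the time of the next
one. The \emph{Palm inversion formula} says that, for every nonnegative function $g$ of a trajectory,
\begin{equation}\label{eq:palm}
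\E\,g\bigl((Y_t)_{t\ge0}\bigr)=\mu\;\E^0\!\int_0^D g\bigl((Y_{u+t})_{t\ge0}\bigr)\,du .
\end{equation}

\paragraph{Poisson Tails.}
Let $h_d(x)=\Pr[\Poi(x)\ge d]$. We often use the bounds $e^{-x}x^d/d!\le h_d(x)\le x^d/d!$, as well as the
following one.

\begin{lemma}\label{lem:poisson}
For every integer $k\ge1$ and every $x>0$, we have $h_k(2x)\ge\frac23\min\{1,x/k\}^k$.
\end{lemma}
\begin{proof}
By Cantelli's inequality, $\Pr[\Poi(2k)\le k-1]\le 2k/(2k+(k+1)^2)\le1/3$. This settles $x\ge k$.
For $x<k$, obtain $\Poi(2x)$ from $\Poi(2k)$ by keeping each point with probability $x/k$. If there are at
least $k$ points, the first $k$ are all kept with probability $(x/k)^k$.
\end{proof}

\section{The Class of Algorithms $\SCU(q,s)$}\label{sec:class}

Fix integers $q\ge0$ and $1\le k\le s$, and put
\[
L=s+1,\qquad N=q+L .
\]
The \emph{position} $c_i\in\{-q,\dots,s\}$ of process $i$ names the step it will take next.
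\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Position & Step & Next position\\ \hline
$-q,\dots,-1$ & preamble step, which leaves $R$ unchanged & $c_i+1$\\
$0,\dots,s-1$ & scan step; $R$ is read at position $s-k$ & $c_i+1$\\
$s$ & CAS on $R$, expecting the value read & $-q$ on success, $0$ on failure\\ \hline
\end{tabular}
\end{center}
Initially all processes are at position $-q$. An operation completes when its CAS succeeds.
As in~\cite{ACS}, values written to $R$ are made distinct, for instance by timestamps.

A process is \emph{in the loop} if $c_i\ge0$, and it is \emph{ready} if $c_i=s-k$. An \emph{attempt} is
one pass through the loop. Its \emph{window} is the half-open time interval that starts just after the read
of $R$ and ends with the CAS. The attempt succeeds exactly when no other process succeeds in its window.
Two consequences will be used throughout:
\begin{enumerate}
\item[(W1)] Every window contains a success, either its own or one that defeats it.
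\item[(W2)] The windows of successful attempts are pairwise disjoint.
\end{enumerate}
A \emph{phase} is the interval between two consecutive successes, including the second. The first phase
starts with the execution.

\paragraph{Why the Scan Order Matters.}
The winner of a phase reads $R$ within that phase, so it takes at least $k+1$ steps in it. Under the uniform
scheduler, the probability that some process receives three of the next $t$ steps is at most $t^3/(6n^2)$.
Hence, for $k\ge2$, every phase lasts $\Omega(n^{2/3})$ steps in expectation. For fixed $q$ and $s$, this
contradicts~\cite[Theorem~4]{ACS}. The gap lies in the passage from $s=1$ to general $s$ in~\cite{ACS},
which assumes that a success affects only those processes that are about to perform a CAS. That is true
for $k=1$. In general, a success defeats every process that is inside a window.

\section{Analysis of the Class $\SCU(q,s)$}\label{sec:analysis}

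In this section the scheduler is a $p$-scheduler. Let $\chi=0$ if $L$ divides $q$, and $\chi=1$ otherwise.
Let $\tau$ be the unique positive solution of
\begin{equation}\label{eq:tau}
\sum_{i=1}^n\min\left\{\frac{p_i\tau}{N},\ \frac{(p_i\tau)^{k+1}}{L\,k^k}\right\}=1 .
\end{equation}
The first term in the minimum reflects the cost of running the code once. The second reflects the chance of
fitting a whole window into a period of length $\tau$. We prove the following results.

\begin{theorem}[System Latency]\label{thm:system}
For all $n,q,s,k$ and $p$,
\[
\tau/4\ \le\ W\ \le\ \max\{256,\ 8\chi(L/k)^2\}\cdot\tau .
\]
In particular, $W\le256\tau$ if $k\ge L/5$ or if $L$ divides $q$. Under the uniform scheduler we also have
$W\le\max\{256\tau,\,2L^3\}$.
\end{theorem}

\begin{corollary}\label{cor:uniform}
Suppose that $k\ge L/5$, or $L$ divides $q$, or $L\le n^{1/5}$. Under the uniform scheduler,
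\[
W=\Theta\bigl(q+s+s^{1/(k+1)}(kn)^{k/(k+1)}\bigr)\quad\text{and}\quad W_i=nW,
\]
with absolute constants. For $k=s$, this gives $W=\Theta(q+s\,n^{s/(s+1)})$ for all $n$, $q$ and $s$.
\end{corollary}

\begin{theorem}[Individual Latency]\label{thm:indiv}
Let $\nu=\|p\|_{k+1}$ and $\rho_i=(p_i/\nu)^k/(50\cdot2^kk!)$.
\begin{enumerate}
\item[(a)] Let $0<\delta<1$. Given any history up to its invocation, an operation of process $i$ finishes
within $q+L\lceil\ln(1/\delta)/\rho_i\rceil$ steps of $i$ with probability at least $1-\delta$.
Moreover, $W_i\le(q+L/\rho_i)/p_i$.
\item[(b)] We have $W_i=\Theta(\nu^k/p_i^{k+1})$ and $W=\Theta(1/\nu)$, with constants that depend only on
$q$ and $s$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Leading Constant]\label{thm:const}
Fix $q$, $s$ and $k$, and consider a sequence of distributions $p$ with $\max_ip_i/\nu\to0$.
Then, uniformly in $i$,
\[
W=(1+o(1))\frac{\kappa}{\nu},\qquad W_i=(1+o(1))\frac{\kappa\,\nu^k}{p_i^{k+1}},\qquad
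\text{where }\ \kappa=\Gamma\Bigl(\frac{k+2}{k+1}\Bigr)\bigl(L\,(k+1)!\bigr)^{1/(k+1)} .
\]
\end{theorem}

\paragraph{Proof Strategy.}
We first derive balance equations for one process and for a pair of processes (Lemmas~\ref{lem:flow}
and~\ref{lem:pair}). Together with a second moment argument, they give Theorem~\ref{thm:system}.
For Theorem~\ref{thm:indiv}, we stop one process and examine the gaps between the successes of the others.
Finally, we combine the pair equation with~\eqref{eq:palm} to identify the state at the start of a typical
phase, which gives Theorem~\ref{thm:const}.

\subsection{Markov Chain Representation}

Give process $i$ an independent Poisson clock of rate $p_i$, and let it take a step at each tick.
The sequence of steps is that of the $p$-scheduler. Since the total rate is $1$, long-run rates per unit
time equal long-run rates per step.

A state records all positions and, for each process inside a window, whether its read is still current.
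A state with no current reads is \emph{clean}; every success leads to a clean state.
From any state we can return to the initial one, by running each process alone until it completes an
operation. The chain is therefore irreducible on the states reachable from the initial one.
Unless we say otherwise, it is stationary.

Let $a_i$ be the rate of attempts by $i$, and let $\sigma_i=\lambda_i/p_i$ be the fraction of the steps of
$i$ that are successes.

\subsection{Analysis Preliminaries}

\begin{lemma}\label{lem:flow}
For each process $i$, we have $p_i=q\lambda_i+La_i$ and $\lambda_i\le a_i\le\lambda$.
Moreover, $\Pr[c_i=c]=a_i/p_i$ for $0\le c\le s$.
\end{lemma}
\begin{proof}
Each operation has $q$ preamble steps and each attempt has $L$ steps, which gives the identity.
Each success of $i$ is an attempt, so $\lambda_i\le a_i$. The windows of $i$ are disjoint, so (W1) gives
$a_i\le\lambda$. Finally, $i$ leaves position $c$ at rate $p_i\Pr[c_i=c]$, and it does so once per attempt.
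\end{proof}

The next lemma says that processes which rarely succeed have nearly independent positions.

\begin{lemma}\label{lem:pair}
For distinct processes $i,j$ and positions $c,c'\in\{0,\dots,s\}$,
\[
\Pr[c_i=c,\ c_j=c']\le L^{-2}+\chi L(\sigma_i+\sigma_j).
\]
\end{lemma}
\begin{proof}
Modulo $L$, a step of $i$ increases $c_i$ by $1$, except that a success increases it by $1-q$.
Steps of other processes do not change $c_i$.
Let $\omega=e^{2\pi\sqrt{-1}/L}$. For $\alpha,\beta\in\{0,\dots,L-1\}$, not both zero, let
$f_{\alpha\beta}=\omega^{\alpha c_i+\beta c_j}$. Its expected rate of change is zero, so
\[
0=\bigl(p_i(\omega^\alpha-1)+p_j(\omega^\beta-1)\bigr)\,\E f_{\alpha\beta}+e_i+e_j .
\]
Here
\[
e_i=p_i\bigl(\omega^{\alpha(1-q)}-\omega^\alpha\bigr)\,
\E\bigl[f_{\alpha\beta}\,\one\{\text{a step of $i$ would be a success}\}\bigr],
\]
and $e_j$ is defined in the same way. The event in this expectation has probability $\lambda_i/p_i$.
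Thus $|e_i|\le2\chi\lambda_i\one\{\alpha\ne0\}$, and likewise $|e_j|\le2\chi\lambda_j\one\{\beta\ne0\}$.

Put $g_\alpha=1-\cos(2\pi\alpha/L)$. The coefficient of $\E f_{\alpha\beta}$ has real part
$-(p_ig_\alpha+p_jg_\beta)$. Therefore
\[
|\E f_{\alpha\beta}|\le2\chi\Bigl(\frac{\sigma_i}{g_\alpha}+\frac{\sigma_j}{g_\beta}\Bigr),
\]
where the first term is omitted if $\alpha=0$ and the second if $\beta=0$.
Since $g_\alpha\ge8\min\{\alpha,L-\alpha\}^2/L^2$, we have
$\sum_{\alpha\ne0}1/g_\alpha\le\pi^2L^2/24\le L^2/2$. It follows that
$\sum_{(\alpha,\beta)\ne(0,0)}|\E f_{\alpha\beta}|\le\chi L^3(\sigma_i+\sigma_j)$.
By Fourier inversion, the probability that $c_i\equiv c$ and $c_j\equiv c'$ modulo $L$ is at most
$L^{-2}(1+\chi L^3(\sigma_i+\sigma_j))$.
\end{proof}

\subsection{System Latency Bound}

Write $x_i=p_i\tau$, and let $w_i$ be the $i$th term of~\eqref{eq:tau}. Thus $\sum_iw_i=1$.

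\begin{lemma}\label{lem:lower}
$W\ge\tau/4$.
\end{lemma}
\begin{proof}
Let $t=\tau/e$. By (W2), successes whose window is longer than $t$ occur at rate at most $1/t$.
The window lengths of process $i$ are independent, and each is the time taken by $k$ ticks of its clock.
By Lemma~\ref{lem:flow}, its attempts with a window of length at most $t$ occur at rate
$a_ih_k(p_it)\le(p_i/L)(p_it)^k/k!$. The same lemma gives $\lambda_i\le p_i/N$. Using $k!\ge(k/e)^k$, we obtain
\[
\lambda t\le1+\sum_i\min\left\{\frac{p_it}{N},\frac{(p_it)^{k+1}}{L\,k!}\right\}
\le1+\frac1e\sum_iw_i .
\]
Hence $\lambda\tau\le e+1<4$.
\end{proof}

For the upper bound, we need the probability that process $i$, started at a uniform position in the loop,
has time to complete a window by time $4\tau$. This is
\[
F_i=\frac1L\sum_{d=k+1}^{k+L}h_d(4x_i).
\]

\begin{lemma}\label{lem:F}
$F_i\ge w_i/2$.
\end{lemma}
\begin{proof}
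Let $P_1,P_2$ be independent $\Poi(2x_i)$ variables. Then
\[
LF_i=\E\min\{L,(P_1+P_2-k)_+\}\ge\Pr[P_1\ge k]\cdot\E\min\{L,P_2\}.
\]
Since $\min\{L,P_2\}\ge L(1-(1-1/L)^{P_2})$, the last expectation is at least
$L(1-e^{-2x_i/L})\ge(1-e^{-2})\min\{L,x_i\}$. With Lemma~\ref{lem:poisson}, this gives
\[
F_i\ge\tfrac12\min\{1,x_i/L\}\cdot\min\{1,x_i/k\}^k .
\]
If $x_i\le L$, the product of the two minima is at least $w_i$, because $N\ge L$.
If $x_i>L$, the product is $1\ge w_i$.
\end{proof}

Let $U=\{i:\lambda_i<p_i/(2N)\}$ be the set of processes that run at less than half of their
contention-free throughput. By Lemma~\ref{lem:flow},
\begin{equation}\label{eq:U}
a_i\ge p_i/(2L)\qquad\text{for all }i\in U .
\end{equation}
We measure the correlation among these processes by $\Delta=\chi L^3\sum_{i\in U}w_i\sigma_i$.

\begin{lemma}\label{lem:second}
If $\Delta\le1/2$, then $W\le256\tau$.
\end{lemma}
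\begin{proof}
We may assume that $\lambda\tau\le1/4$. For $i\notin U$ we have $w_i\le p_i\tau/N\le2\lambda_i\tau$.
Hence $\sum_{i\in U}w_i\ge1-2\lambda\tau\ge1/2$.

For $0\le c\le s$, let $d(c)=k+1+((s-k-c)\bmod L)$. A process at position $c$ that stays in the loop needs
$d(c)$ steps to read $R$ and perform the subsequent CAS. The function $d$ takes each of the values
$k+1,\dots,k+L$ once. Let $H_i$ be the event that $i$ is in the loop at time $0$ and that its clock ticks at
least $d(c_i)$ times in $(0,4\tau]$, where $c_i$ is its position at time $0$.
On $H_i$, either $i$ succeeds in $(0,4\tau]$, or it stays in the loop and completes a window inside this
interval. By (W1), the interval contains a success in both cases.

The ticks after time $0$ are independent of each other and of the state at time $0$.
Lemma~\ref{lem:flow} gives $\Pr[H_i]=(La_i/p_i)F_i$, which by~\eqref{eq:U} lies in $[F_i/2,F_i]$ for $i\in U$.
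Lemma~\ref{lem:pair} gives
\[
\Pr[H_i\cap H_j]\le\bigl(1+\chi L^3(\sigma_i+\sigma_j)\bigr)F_iF_j\qquad(i\ne j).
\]
Let $X=\sum_{i\in U}(w_i/F_i)\one_{H_i}$. Then $\E X\ge1/4$. By Lemma~\ref{lem:F},
\[
\E X^2\le\sum_{i\in U}\frac{w_i^2}{F_i}
+\sum_{i,j\in U}w_iw_j\bigl(1+\chi L^3(\sigma_i+\sigma_j)\bigr)\le2+1+2\Delta\le4 .
\]
So $\Pr[X>0]\ge(\E X)^2/\E X^2\ge1/64$. The expected number of successes in $(0,4\tau]$ is $4\tau\lambda$,
and therefore $4\tau\lambda\ge1/64$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:system}]
The lower bound is Lemma~\ref{lem:lower}. If $\chi=0$, then $\Delta=0$ and Lemma~\ref{lem:second} applies.
Now let $\chi=1$, and suppose that $W>8(L/k)^2\tau$, that is, $\lambda\tau<k^2/(8L^2)$.
For $i\in U$, inequality~\eqref{eq:U} and $a_i\le\lambda$ give
\[
x_i/k\le2L\lambda\tau/k\le k/(4L)\le1/4 .
\]
Since $w_i\sigma_i\le(\lambda_i\tau/L)(x_i/k)^k$, we get
$\Delta\le L^2\lambda\tau\,4^{-k}\le k^24^{-k}/8\le1/2$. Lemma~\ref{lem:second} then gives $W\le256\tau$.

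Under the uniform scheduler, symmetry gives $\lambda_i=\lambda/n$. Hence $\sigma_i=\lambda$ and
$\Delta\le L^3/W$. If $W\ge2L^3$, Lemma~\ref{lem:second} applies again.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
For uniform $p$, equation~\eqref{eq:tau} gives $\tau=\max\{N,\,L^{1/(k+1)}(kn)^{k/(k+1)}\}$, and symmetry gives
$W_i=nW$. If $L\le n^{1/5}$, then $\tau\ge n(L/n)^{1/(k+1)}\ge\sqrt{nL}\ge L^3$.
Thus $\tau/4\le W\le256\tau$ under each of the three conditions. The first one always holds for $k=s$.
\end{proof}

\subsection{Individual Latency Bound}

For the rest of Section~\ref{sec:analysis}, we rescale time so that process $i$ has clock rate $r_i=p_i/\nu$.
Then $r_i\le1$ and $\sum_ir_i^{k+1}=1$. The success rates become $\mu_i=\lambda_i/\nu$ and $\mu=\lambda/\nu$.
From a clean state, a success requires $k+1$ ticks of one clock. Therefore
\begin{equation}\label{eq:clean}
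\Pr[\text{no success within time }1\mid\text{any clean state}]
\ge1-\sum_j\frac{r_j^{k+1}}{(k+1)!}\ge\frac12 .
\end{equation}

The \emph{execution without $i$} starts from the state at time $0$ and ignores all later ticks of $i$.
Given that state, it is independent of the clock of $i$. Until $i$ succeeds, the other processes have the
same positions and successes in this execution as in the real one. Inequality~\eqref{eq:clean} holds for it too.

\begin{lemma}\label{lem:attempt}
From any state in which $i$ is ready, its current attempt succeeds with probability at least $\rho_i$.
\end{lemma}
\begin{proof}
Let $Q$ be the set of times $u\ge0$ for which the execution without $i$ has no success in $(u,u+\frac12]$.
We claim that $\E\,|Q\cap[2m,2m+2]|\ge1/4$ for each integer $m\ge0$, where $|\cdot|$ denotes length.
If there is no success in $(2m,2m+1]$, then $[2m,2m+\frac12]\subseteq Q$. Otherwise, let $v$ be the time of the
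first such success. The state at $v$ is clean. By~\eqref{eq:clean} and the strong Markov property,
$[v,v+\frac12]\subseteq Q$ with probability at least $1/2$. This proves the claim.

The attempt succeeds if the first tick of $i$ comes at a time $u\in Q$ and $k$ more ticks come in
$(u,u+\frac12]$. The probability of this is
\[
h_k(r_i/2)\cdot\E\int_Qr_ie^{-r_iu}\,du
\ \ge\ \frac{e^{-1/2}r_i^k}{2^kk!}\cdot\frac14\sum_{m\ge0}r_ie^{-r_i(2m+2)} .
\]
The sum equals $r_i/(e^{2r_i}-1)\ge1/(e^2-1)$, and $e^{-1/2}/(4(e^2-1))>1/50$.
\end{proof}

For a matching bound in the other direction, we show that long periods without a success are rare.
From now on, $c$ and $C$ denote positive constants that depend only on $q$ and $s$.
Let $B_i$ be the event that $i$ is ready at time $0$, and let $T_i$ be the time of the first success in the
execution without $i$.

\begin{lemma}\label{lem:tail}
If $r_i^{k+1}\le1/2$, then $\Pr[T_i>t]\le Ce^{-c\sqrt t}$ for all $t\ge0$.
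\end{lemma}
\begin{proof}
We may assume that $t\ge1$. First suppose that $r_j\ge t^{-1/2}$ for some $j\ne i$.
Any $2N$ consecutive steps of $j$ contain a complete window. By (W1),
$\Pr[T_i>t]\le\Pr[\Poi(\sqrt t)<2N]\le2^{2N}e^{-\sqrt t/2}$.

Now suppose that $r_j<t^{-1/2}$ for all $j\ne i$. We force readiness by independent events, using a
synchronizing sequence as in coupling from the past~\cite{PW}. Start the stationary chain at time $-M$.
During $[-M,0]$, give each process $j$ one clock of rate $r_j$ for each of its $N$ positions, and let it move
when the clock of its current position ticks. This produces the same Markov chain.

Let $G_j$ be the event that the last $N-1$ ticks of the clocks of $j$ in $[-M,0]$ belong, in this order, to the
positions
\[
s-k+1,\ \dots,\ s,\ -q,\ \dots,\ s-k-1 .
\]
This list contains every position except $s-k$. A step from a listed position leads either to a later entry
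of the list or to $s-k$, whether or not a CAS succeeds. Hence $G_j$ implies $B_j$.
The events $G_j$ are independent, and $\Pr[G_j]\to N^{-(N-1)}$ as $M\to\infty$. Choose $M$ so that each has
probability at least $N^{-N}$.

If $G_j$ holds for some $j\ne i$ and $j$ ticks $k+1$ times in $(0,\sqrt t]$, then $T_i\le\sqrt t\le t$ by (W1).
These events are independent across $j$. Since $r_j\sqrt t<1$ and $\sum_{j\ne i}r_j^{k+1}\ge1/2$,
\[
\Pr[T_i>t]\le\exp\Bigl(-N^{-N}\sum_{j\ne i}\frac{(r_j\sqrt t)^{k+1}}{e\,(k+1)!}\Bigr)\le e^{-c\sqrt t}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:indiv}]
By Lemma~\ref{lem:attempt}, the first $m$ attempts of an operation all fail with probability at most
$(1-\rho_i)^m$. This gives the tail bound in (a). The lemma also gives $\lambda_i\ge\rho_ia_i$, so
Lemma~\ref{lem:flow} yields $p_i\le\lambda_i(q+L/\rho_i)$. This proves (a), and it shows that
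$\mu_i\ge cr_i^{k+1}$.

A ready process $i$ reads $R$ at rate $r_i$, and this read does not affect the other processes.
The attempt succeeds exactly when the next $k$ ticks of $i$ precede the first success of the execution
without $i$. Therefore
\begin{equation}\label{eq:rate}
\mu_i=r_i^{k+1}\int_0^\infty\frac{t^{k-1}e^{-r_it}}{(k-1)!}\,\Pr[B_i,\ T_i>t]\,dt .
\end{equation}
If $r_i^{k+1}\le1/2$, Lemma~\ref{lem:tail} bounds the integral by a constant. Otherwise,
$\mu_i\le r_i\le1<2r_i^{k+1}$. In both cases,
\begin{equation}\label{eq:two}
cr_i^{k+1}\le\mu_i\le Cr_i^{k+1},\qquad\text{and hence}\qquad c\le\mu\le C .
\end{equation}
Since $W_i=1/(\nu\mu_i)$ and $W=1/(\nu\mu)$, this proves (b).
\end{proof}

\subsection{The Leading Constant}

We now fix $q,s,k$ and let $\varepsilon=\max_ir_i\to0$. All error terms are uniform in $i$.
We apply~\eqref{eq:palm} to the successes, so that $\Pr^0$ describes a typical phase and $D$ is its length.
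Let
\[
Z=\sum_jr_j^{k+1}\one_{B_j}
\]
be the weighted fraction of processes that are ready at time $0$.

\begin{lemma}\label{lem:Z}
The variable $Z$ converges in probability to $1/L$, both under $\Pr$ and under $\Pr^0$.
\end{lemma}
\begin{proof}
By~\eqref{eq:two}, $\sigma_j=\mu_j/r_j\le C\varepsilon^k$. Lemma~\ref{lem:flow} gives
$\Pr[B_j]=(1-q\sigma_j)/L=1/L+o(1)$. Lemma~\ref{lem:pair} gives $\Pr[B_j\cap B_l]\le1/L^2+o(1)$ for $j\ne l$.
Hence $\E Z\to1/L$ and $\E Z^2\le\varepsilon^{k+1}+1/L^2+o(1)$. Chebyshev's inequality proves the claim
under $\Pr$.

Fix $\delta>0$, and let $V=\sum_jr_j^{k+1}\one\{j\text{ ticks in }(0,1]\}$. The weighted fraction of ready
processes stays within $V$ of $Z$ throughout $[0,1]$. From any state, $V$ has expectation at most
$\varepsilon$. By~\eqref{eq:clean}, from any clean state the event $\{D>1,\ V\le\delta\}$ has probability at
least $1/2-\varepsilon/\delta$, which is eventually at least $1/4$. Thus~\eqref{eq:palm} gives
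\[
\Pr\bigl[|Z-1/L|>\delta\bigr]\ \ge\ \frac\mu4\,{\Pr}^0\bigl[|Z-1/L|>2\delta\bigr].
\]
Since $\mu\ge c$, the claim under $\Pr^0$ follows.
\end{proof}

Let $S(t)=\exp\bigl(-t^{k+1}/(L\,(k+1)!)\bigr)$, so that $\int_0^\infty S(t)\,dt=\kappa$.
Let $T$ be the time of the first success after time $0$ in the stationary chain.

\begin{lemma}\label{lem:resid}
Let $A$ be either the sure event or one of the events $B_i$. For each fixed $t\ge0$,
\[
\Pr[A,\ T>t]=\mu\,{\Pr}^0[A]\int_t^\infty S(u)\,du+o(1).
\]
\end{lemma}
\begin{proof}
Fix a clean state, and let $d_j$ be the number of steps that $j$ needs in order to succeed when running alone
from it. Then $d_j\ge k+1$, with equality exactly when $j$ is ready. The phase ends as soon as some $j$ has
ticked $d_j$ times. For $u$ in a fixed bounded interval,
$h_{d_j}(r_ju)=(r_ju)^{k+1}(\one_{B_j}+O(\varepsilon))/(k+1)!$. So, uniformly over clean states and such $u$,
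\[
\Pr[D>u\mid\text{state}]=\prod_j\bigl(1-h_{d_j}(r_ju)\bigr)
=\exp\Bigl(-\frac{Zu^{k+1}}{(k+1)!}\Bigr)+o(1).
\]
By Lemma~\ref{lem:Z}, ${\Pr}^0[A,\ D>u]={\Pr}^0[A]\,S(u)+o(1)$, uniformly on bounded intervals.

Let $A_u$ be the event $A$ evaluated at time $u$. Formula~\eqref{eq:palm} gives
\[
\Pr[A,\ T>t]=\mu\int_0^\infty{\Pr}^0[A_u,\ D>u+t]\,du .
\]
Fix $M$. For $u\le M$, the events $A_u$ and $A$ differ with probability at most $\varepsilon M$.
As $\mu\le C$, the range $u\le M$ contributes $\mu\,{\Pr}^0[A]\int_t^{t+M}S(u)\,du+o(1)$.
The range $u>M$ contributes at most $\mu\int_M^\infty{\Pr}^0[D>u]\,du=\Pr[T>M]$. Since $T\le T_i$, this is at
most $Ce^{-c\sqrt M}$ by Lemma~\ref{lem:tail}. Let $\varepsilon\to0$, and then $M\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
Apply Lemma~\ref{lem:resid} with $t=0$. For the sure event, it gives $\mu\to1/\kappa$, which is the claim
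about $W$. For $A=B_i$, it then gives ${\Pr}^0[B_i]=\Pr[B_i]+o(1)\to1/L$.

The events $T>t$ and $T_i>t$ can differ only if $i$ ticks in $(0,t]$, which has probability at most
$\varepsilon t$. Hence, for each fixed $t$,
\[
\Pr[B_i,\ T_i>t]\to\frac1{\kappa L}\int_t^\infty S(u)\,du .
\]
By Lemma~\ref{lem:tail}, dominated convergence applies to~\eqref{eq:rate}, along any sequence of indices $i$.
Exchanging the two integrals, we obtain
\[
\frac{\mu_i}{r_i^{k+1}}\to\frac1\kappa\int_0^\infty\frac{u^k}{L\,k!}\,S(u)\,du
=\frac1\kappa\int_0^\infty-S'(u)\,du=\frac1\kappa .
\]
This is the claim about $W_i$.
\end{proof}

\section{General Stochastic Schedulers}\label{sec:adaptive}

An adaptive scheduler can arrange the positions of the processes, so the stationary analysis no longer
applies. We count reads of $R$ instead. Each read creates another potential winner, and a phase cannot last
long once there are many of them.

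\begin{theorem}\label{thm:adaptive}
Under any scheduler with threshold $\theta>0$, and for all $q,s,k$ and $M$,
\[
\E[t_M]\le M\bigl(q+7L\,(k/\theta)^{k/(k+1)}\bigr)+nN .
\]
In particular, the system latency is at most $q+7L\,(k/\theta)^{k/(k+1)}$.
\end{theorem}
\begin{proof}
Generate the schedule as follows. Each step independently receives mark $i$ with probability $\theta$, for
each process $i$, and receives no mark with probability $1-n\theta$. A step marked $i$ goes to process $i$.
An unmarked step is drawn from the remainder of the scheduler's distribution, suitably normalized.
Future marks are independent of the history.

Put $x=(k/\theta)^{k/(k+1)}\ge1$ and $m=\lceil x\rceil\le2x$. We show that a phase contains at most $7x$ reads
of $R$ in expectation. By (W1), no process reads $R$ twice in one phase. Suppose that the phase reaches its
$m$th read of $R$. By (W1) again, it ends no later than the moment at which one of these $m$ readers has
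received $k$ further marks.

To bound the expected number of steps until that moment, let the steps occur at the points of an independent
Poisson process of rate $1$. By Wald's identity, this number equals the expected elapsed time.
The marks of the $m$ readers form independent Poisson processes of rate $\theta$.
Divide time into blocks of length $2km^{-1/k}/\theta$. By Lemma~\ref{lem:poisson}, a given reader receives at
least $k$ marks in a given block with probability at least $2/(3m)$. So some reader does with probability at
least $1-e^{-2/3}>2/5$. The expected time is therefore at most $5km^{-1/k}/\theta\le5x$, and the expected
number of reads of $R$ in the phase is at most $m+5x\le7x$.

By step $t_M$, at most $M+n$ preambles have begun. The number of attempts begun exceeds the number of reads of
$R$ by at most $n$. Hence $\E[t_M]\le q(M+n)+L(7xM+n)$.
\end{proof}

For fixed $q$ and $s$, the order $\theta^{-k/(k+1)}$ cannot be improved. By Theorem~\ref{thm:const}, it is
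attained by the uniform scheduler, which has $\theta=1/n$.

\section{Discussion}\label{sec:discussion}

The exponent of the contention cost is set by the length of the window between the read of $R$ and the CAS.
The same length controls fairness. In the setting of Theorem~\ref{thm:const}, a process that is scheduled
half as often as another completes fewer operations by a factor of $(1+o(1))2^{k+1}$.
Shortening the window is not always possible, since the correctness of an algorithm may require that $R$ be
read before the other registers.

Some cases remain open. Theorem~\ref{thm:system} leaves a gap of up to $O((s/k)^2)$ when $k$ is much smaller
than $s$ and $s+1$ does not divide $q$. For the uniform scheduler, this gap remains only if also
$s+1>n^{1/5}$. Padding the preamble with at most $s$ dummy steps gives an algorithm with latency
$\Theta(\tau)$, because it changes $\tau$ by a factor of at most $2$. We do not know whether the padding is needed.
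The constants in Theorem~\ref{thm:indiv}(b) depend on $q$ and $s$, so we have not determined individual latency
under non-uniform schedulers when these parameters grow with $n$. Finally, Theorem~\ref{thm:adaptive} concerns
only the system as a whole, and it would be useful to know which adaptive schedulers also preserve the
per-operation bounds of Theorem~\ref{thm:indiv}(a).

\end{document}
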